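# Maximal deviation of spectral density estimates under the optimal strong mixing condition, with application to subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ observations of a strictly stationary series with finite fourth moment and positive spectral density. Let $\alpha(k)$ be its strong mixing coefficients and $Q$ the upper quantile function of $|X_0|$. Suppose that

$$\int_0^{\alpha(k)}Q^4(u)\,du=o(k^{-2}\log k).$$

We prove that the maximal deviation of a lag-window estimate from its mean, over all frequencies, is then close in Kolmogorov distance to the supremum of an explicit Gaussian process. The maximal relative deviation has a Gumbel limit. The window is Lipschitz with compact support, the number of lags $M$ tends to infinity, and $n/M$ outgrows every power of $\log M$. For bounded series the condition reads $\alpha(k)=o(k^{-2}\log k)$. It is exact: if a mixing rate and a tail bound with finite fourth moment violate it, the Gumbel limit fails for some series obeying both bounds and some admissible $M$. For suitable block sizes, it follows that subsampling gives asymptotically exact uniform confidence bands for the mean of the estimate and, with undersmoothing, for the spectral density.

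*AMS classification:* 62M15; 60G70; 62G09

*Keywords:* Confidence band; Gaussian approximation; Spectral density; Strong mixing; Subsampling

## 1. Introduction

Suppose $X_1,\dots,X_n$ are observed from a strictly stationary real series with spectral density $f$. We want a confidence band for the whole function $f$, assuming as little as possible about the dependence.

Politis, Romano and Wolf (1999) showed that subsampling works for function-valued parameters of strongly mixing series, provided the normalized estimator converges weakly. Spectral density estimates have no such limit. Their Remark 5.3 singles out this case as the harder problem. It proposes to assume instead that the maximal deviation has a limit law after recentering, and refers to Woodroofe and Van Ness (1967), whose theorem concerns linear processes. This leaves the question of which strongly mixing series have a well-behaved maximal deviation.

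We answer it exactly in terms of the mixing rate and the marginal tail. For series with finite fourth moment and positive spectral density, the condition is the one displayed in the abstract. No cumulant assumption and no representation by independent innovations is needed.

Section 2 states the Gaussian approximation and the Gumbel limit, for compactly supported Lipschitz windows and all $M\to\infty$ such that $n/M$ outgrows every power of $\log M$. Section 3 contains the main idea. By clipping local Fourier transforms, we split the estimate into a sum of small bounded terms and a remainder. The remainder need not be negligible, but it is appreciable at very few frequencies. Section 4 shows that these frequencies do not carry the maximum, which completes the proof. Section 5 gives the subsampling bands. Section 6 shows that the condition cannot be weakened if the Gumbel limit is to hold for all such $M$.

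## 2. The main theorem

Put $\alpha(0)=1$. For $k\ge1$, let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$. For a random variable $U$, let $Q_U(u)=\inf\{x\ge0:P(|U|>x)\le u\}$. Write $Q=Q_{X_0}$, $\gamma(h)=\operatorname{cov}(X_0,X_h)$ and

$$q(k)=\int_0^{\alpha(k)}Q^4(u)\,du .$$

**Assumption A.** $EX_0=0$, $0<EX_0^4<\infty$, and

$$q(k)=o(k^{-2}\log k).\tag{2.1}$$

The spectral density $f$, which then exists and is continuous, is positive on $[0,\pi]$.

The lag-window estimate and its normalized deviation are

$$\hat f_n(\lambda)=\frac1{2\pi n}\sum_{s,t=1}^n a\Big(\frac{s-t}M\Big)X_sX_te^{i(s-t)\lambda},\qquad Z_n=(n/M)^{1/2}(\hat f_n-E\hat f_n).$$

**Assumption B.** The window $a$ is even and Lipschitz on $\mathbb R$, vanishes outside $(-1,1)$, and has $a(0)=1$. The integers $M=M_n$ satisfy $M\to\infty$ and $M(\log M)^A/n\to0$ for every $A$.

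Let $\nu=\int a^2$ and $\nu_2=\nu^{-1}\int x^2a^2(x)\,dx$. Let $G$ be the centered stationary Gaussian process with covariance

$$r(t)=\nu^{-1}\int a^2(x)\cos(tx)\,dx .$$

Write $\|\cdot\|$ for the supremum norm on $[0,\pi]$. Given a weight function $w$, put $G_M(\lambda)=\nu^{1/2}w(\lambda)f(\lambda)G(M\lambda)$, and let $H_M$ be the distribution function of $\|G_M\|$.

Woodroofe and Van Ness (1967) obtained a Gumbel limit on a grid of frequencies for linear processes, and Rudzkis (1985) treated Gaussian series. Liu and Wu (2010) covered nonlinear functions of independent innovations, under physical dependence conditions and with more than four moments. Wu and Zaffaroni (2015), Yang and Zhou (2018) and Kreiss et al. (2024) continued that line. Those classes neither contain nor are contained in the strongly mixing class.

Under strong mixing, Rosenblatt (1984) proved normality at fixed frequencies, assuming summable cumulants up to order eight. Chang et al. (2023) obtained Gaussian approximations for maxima, in high dimension, under geometric mixing and exponential tail bounds. Quantile integrals such as $q(k)$ come from the sharp central limit theorem of Doukhan et al. (1994). Bardet et al. (2008) used them for integrated periodograms.

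**Theorem 2.1.** *Let Assumptions A and B hold.*

(i) *For every positive Hölder continuous $w$ on $[0,\pi]$,*

$$\sup_x\big|P(\|wZ_n\|\le x)-H_M(x)\big|\to0 .$$

(ii) *With $S_n=\nu^{-1/2}\|Z_n/f\|$, for every real $x$,*

$$P\big(S_n^2-2\log M-\log\nu_2\le x\big)\to\exp(-e^{-x/2}).$$

**Remark 2.1.** Condition (2.1) holds in each of the following cases:

- $X_0$ is bounded and $\alpha(k)=o(k^{-2}\log k)$.
- $E|X_0|^p<\infty$ for some $p>4$, and $\alpha(k)=O(k^{-2p/(p-4)})$.
- Mixing is geometric and $E[X_0^4\log^2(1+|X_0|)]<\infty$.
- The series is $m$-dependent and $EX_0^4<\infty$.

The required number of moments does not increase with the bandwidth.

**Remark 2.2.** The mean need not be known. Replacing $X_t$ by $X_t-\bar X_n$ changes each sample autocovariance by $O(1/n)$ in $L^1$. It therefore changes $Z_n$ uniformly by $O_p((M/n)^{1/2})$, which does not affect the theorem.

**Remark 2.3.** The theorem does not rest on a pointwise limit theorem. Under its hypotheses, $Z_n$ at a fixed frequency need not even be bounded in probability; see Remark 6.1.

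## 3. A decomposition of the estimate

Assumptions A and B are in force through Section 5, and $n$ is large. Constants, including those implied by $\lesssim$, may depend on the law of the series and on $a$ and $w$. Set

$$\ell=\log M,\qquad T=\lceil n/M\rceil,\qquad R=\lfloor\min(M,n/M)^{1/20}\rfloor .$$

Then $R$ outgrows every power of $\ell$. Let $\|\cdot\|_2$ be the $L^2$ norm on the circle with respect to $d\lambda/2\pi$.

We use the covariance inequality of Merlevède et al. (1997), which extends inequalities of Dehling and Rio. If $U,U'$ are square integrable elements of a separable Hilbert space, and the $\sigma$-fields they generate have mixing coefficient at most $\alpha$, then

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\int_0^\alpha Q_{|U|}\,Q_{|U'|}.\tag{3.1}$$

Here $|\cdot|$ is the Hilbert norm and $C$ is absolute.

Since $Q$ is nonincreasing, $\alpha(k)\le q(k)/EX_0^4$. Also $Q^2\le1+Q^4$. Hence

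$$\alpha(k)+\int_0^{\alpha(k)}Q^2+|\gamma(k)|\lesssim q(k)\lesssim\frac{\log(k+2)}{(k+1)^2}.\tag{3.2}$$

In particular $\sum|k|^{1/2}|\gamma(k)|<\infty$, and $f$ is Hölder continuous.

For an interval $B$ of integers, put $d_B(\lambda)=\sum_{t\in B}X_te^{it\lambda}$. If $|B|\le m$, then $E|d_B(\lambda)|^2\lesssim m$ for all $\lambda$. The next lemma shows that very little of this energy lies above the level $(mR)^{1/2}$. The truncation is matched to the mixing rate as in the Fuk–Nagaev inequality of Rio (2017), but the errors are integrated over frequency.

**Lemma 3.1.** *If $|B|\le m\le M$ and $x=(mR)^{1/2}$, then $E\|(|d_B|-x)_+\|_2^2\lesssim\ell^5/R$.*

**Proof.** Put $y=x/\ell^2$, so that $1\le y\le M$. Let $g\ge1$ be the least integer with $\alpha(g)\le P(|X_0|>y/g)$, and put $K=y/g$. Since $X_0$ is nondegenerate, $g\lesssim M$. We have $Q>K$ on $(0,\alpha(g))$. This and the minimality of $g$ give

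$$K^4\alpha(k)\le q(k)\quad(k\ge g),\qquad P(|X_0|>2K)\le\alpha(g-1).\tag{3.3}$$

Let $U_t$ be $X_tI(|X_t|\le2K)$ minus its mean. Then $|U_t|\le4K$ and

$$E(X_t-U_t)^2\le q(g-1)/K^2\lesssim\ell/y^2 .$$

Put $B_j=B\cap((j-1)g,jg]$ and $W_j(\lambda)=\sum_{t\in B_j}U_te^{it\lambda}$. Let $E_j$ denote expectation given $\{X_t,\ t\le jg\}$. For $t\in B_j$, (3.1) and (3.3) give

$$E(E_{j-2}U_t)^2=\operatorname{cov}(E_{j-2}U_t,U_t)\lesssim K^2\alpha(g)\lesssim\ell/y^2 .$$

With $D_j=W_j-E_{j-2}W_j$, Parseval's identity now yields

$$E\Big\|d_B-\sum_jD_j\Big\|_2^2\lesssim m\ell/y^2=\ell^5/R.\tag{3.4}$$

Restrict $j$ to one parity, so that the $D_j(\lambda)$ are martingale differences. Let $v(\lambda)=\sum_jE_{j-2}|W_j(\lambda)|^2$, and let $v_j(\lambda)$ be its partial sum through $j$, which is predictable. By (3.1) and (3.2), $Ev(\lambda)\lesssim m$. Thus $Ev(\lambda)\le xy/2$.

The function $\Delta_j=E_{j-2}|W_j|^2-E|W_j|^2$ and the function $|W_j|^2$ both have $L^2$ norm $\lesssim K^2|B_j|^{3/2}$. For $j\le j'$, (3.1) gives

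$$|E\langle\Delta_j,\Delta_{j'}\rangle|=|E\langle\Delta_j,|W_{j'}|^2\rangle|\lesssim K^4(|B_j|^3+|B_{j'}|^3)\,\alpha((j'-j+1)g).$$

Summing, and using (3.3) and $\sum_j|B_j|^3\le mg^2$, we get

$$E\|v-Ev\|_2^2\lesssim mg^2\sum_{k\ge1}q(kg)\lesssim m\ell.\tag{3.5}$$

Write $\sum_jD_j=N_1+N_2$, where $N_1=\sum_jD_jI(v_j\le xy)$. At each frequency,

$$E|N_2|^2\le E[vI(v>xy)]\le4\operatorname{var}(v)/(xy).$$

Hence $E\|N_2\|_2^2\lesssim\ell^3/R$ by (3.5).

The martingale $N_1$ has increments bounded by $8y$ and predictable variance at most $xy$. Freedman's (1975) inequality, applied to its real and imaginary parts, gives $P(|N_1|>z)\le4e^{-cz/y}$ for $z\ge x/2$. Therefore

$$E(|N_1|-x/2)_+^2\lesssim y^2e^{-c\ell^2/2}\lesssim1/R .$$

Adding the two parities and (3.4) proves the lemma. $\square$

**Proposition 3.1.** *One can write $Z_n=\sum_{j=1}^T(Y_j+V_j)$, where $Y_j$ and $V_j$ are centered real trigonometric polynomials of degree less than $M$, determined by the $X_t$ with $(j-1)M<t\le(j+5)M$. With $Y_J=\sum_{j\in J}Y_j$ and $V_J=\sum_{j\in J}V_j$, uniformly in $j$ and in $J\subset\{1,\dots,T\}$,*

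$$\|Y_j\|\lesssim\ell RT^{-1/2},\qquad\sup_\lambda\operatorname{var}Y_J(\lambda)\lesssim|J|/T,\tag{3.6}$$

$$E\|V_J\|^2=o(\ell),\qquad E\|V_J\|_2^2\lesssim\ell^3/M.\tag{3.7}$$

**Proof.** We first split the lags. For $m=1,2,4,\dots$, let $\chi_m(h)$ be the piecewise linear tent in $|h|$ with support $[2m,8m]$ and value one at $4m$. These tents sum to one for $|h|\ge4$.

The part of $Z_n$ they leave out involves only $|h|<4$. Assign each of its centered products $X_sX_t-\gamma(s-t)$ to the $V_j$ with $\min(s,t)\in((j-1)M,jM]$. By (3.1) and $\sum q(k)<\infty$, this part of $V_J$ has mean square supremum $O(1/M)$.

For $2m<M$, let $\mathcal T_m$ multiply the $h$th Fourier coefficient by $a(h/M)\chi_m(h)$. It is convolution with a real kernel $k_m$ satisfying $\|k_m\|_2^2\lesssim m$ and $\|(1-e^{i\lambda})k_m\|_2^2\lesssim1/m$. Cauchy–Schwarz on $|\lambda|\le1/m$ and on its complement bounds the $L^1$ norm of $k_m$ uniformly. Also

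$$\|\mathcal T_mu\|_2\lesssim\|u\|_2,\qquad\|\mathcal T_mu\|\lesssim m^{1/2}\|u\|_2.\tag{3.8}$$

Cut $\{1,\dots,n\}$ into consecutive intervals of length $m$, the last possibly shorter. The part of $Z_n$ at scale $m$ is

$$\pi^{-1}(nM)^{-1/2}\sum_{(B,B')}\mathcal T_m(u-Eu),\qquad u=\operatorname{Re}(d_B\overline{d_{B'}}),$$

where $B'$ lies between two and eight intervals after $B$. In particular, $B$ and $B'$ are more than $m$ apart.

Clip each transform by setting $\tilde d_B=d_B\min\{1,(mR)^{1/2}/|d_B|\}$. Put $\tilde u=\operatorname{Re}(\tilde d_B\overline{\tilde d_{B'}})$ and $e=u-\tilde u$. If $B$ starts in $((j-1)M,jM]$, assign the centered term arising from $\tilde u$ to $Y_j$, and that arising from $e$ to $V_j$. A pair spans at most $9m<5M$ observations, as required.

*The clipped terms.* Each $Y_j$ receives $O(M/m)$ pairs at each of $O(\ell)$ scales, and $|\tilde u|\le mR$. This gives the first bound in (3.6). By mixing between $B$ and $B'$,

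$$E|\mathcal T_m\tilde u(\lambda)|^2\lesssim\sup_\mu E|\tilde d_B(\mu)\tilde d_{B'}(\mu)|^2\lesssim m^2+(mR)^2\alpha(m).$$

Terms from two pairs separated by $km$ have covariance $O((mR)^2\alpha(km))$. So scale $m$ of $Y_J(\lambda)$ has variance

$$\lesssim(|J|/T)(m/M)(1+R^2m^{-3/2}).$$

Summing standard deviations over the dyadic $m$ gives the second bound in (3.6).

*The remainders.* Both $\||d_B|^2\|_2$ and $\||d_{B'}|^2\|_2$ are at most

$$\Theta=m^{1/2}\sum_{t\in B\cup B'}X_t^2 .$$

So is $\|e\|_2$, since $|e|\le|d_Bd_{B'}|$. The functional $U\mapsto\int_0^\alpha Q_U$ is subadditive on nonnegative variables, and $\Theta^2\le2m^2\sum X_t^4$. Hence

$$\int_0^{\alpha(k)}Q_\Theta^2\lesssim m^3q(k).\tag{3.9}$$

We also have $|e|\le|d_B-\tilde d_B||d_{B'}|+|d_B||d_{B'}-\tilde d_{B'}|$. Apply (3.1) in $L^2$ to $|d_B-\tilde d_B|^2$ and $|d_{B'}|^2$, and again with $B,B'$ exchanged. Lemma 3.1 and (3.9) give

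$$E\|e\|_2^2\lesssim m\ell^5/R+m^3q(m).$$

By (3.1) and (3.9), the centered remainders of two pairs separated by $km$ have expected inner product $O(m^3q(km))$. There are $O(n/m)$ pairs. Writing $\rho(m)=1+m^2\sum_{k\ge1}q(km)$, we conclude from (3.8) that scale $m$ of $V_J$ satisfies

$$E\|V_{J,m}\|_2^2\lesssim\rho(m)/M,\qquad E\|V_{J,m}\|^2\lesssim\rho(m)\,m/M.$$

Condition (2.1) gives $\max_{m\le M}\rho(m)=o(\ell)$. Minkowski's inequality over the dyadic scales proves (3.7). $\square$

## 4. Gaussian approximation

We begin with a form of Lindeberg's method. The telescoping of the first order term follows Rio (2017), and the later use of a smooth maximum follows Chernozhukov et al. (2013).

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N$ be centered vectors in $\mathbb R^d$ with coordinates bounded by $\eta$. Suppose the mixing coefficient between $(\xi_1,\dots,\xi_{i-k})$ and $\xi_i$ is at most $\alpha_k$. Let $\zeta$ be a centered Gaussian vector whose covariance differs entrywise from that of $\sum\xi_i$ by at most $\Delta$. Let $\Phi$ be bounded and smooth, and suppose the sums of the absolute values of its second and third partial derivatives are at most $L_2$ and $L_3$. Then, with an absolute constant $C$,*

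$$\Big|E\Phi\Big(\sum\xi_i\Big)-E\Phi(\zeta)\Big|\le C\Big\{L_3N\eta^3(\log2d)^{3/2}+L_2N\eta^2d\sum_{k\ge1}\alpha_k+L_2\Delta\Big\}.$$

**Proof.** Take independent centered Gaussian vectors $\zeta_i$ with the covariances of the $\xi_i$, independent of the $\xi_i$. Put $s_i=\xi_1+\dots+\xi_i$ and $\phi_i(z)=E\Phi(z+\zeta_{i+1}+\dots+\zeta_N)$. Then

$$E\Phi(s_N)-E\Phi\Big(\sum\zeta_i\Big)=\sum_iE[\phi_i(s_{i-1}+\xi_i)-\phi_i(s_{i-1}+\zeta_i)].$$

Expand each summand about $s_{i-1}$. The third order remainders are $O(L_3\eta^3(\log2d)^{3/2})$. The second order terms differ by $O(L_2d\eta^2\alpha_1)$, by (3.1) applied to $\nabla^2\phi_i(s_{i-1})$ and $\xi_i\xi_i^\top$.

For the first order term, write

$$\nabla\phi_i(s_{i-1})=\nabla\phi_i(0)+\sum_{k=1}^{i-1}[\nabla\phi_i(s_{i-k})-\nabla\phi_i(s_{i-k-1})].$$

The $k$th bracket has Euclidean norm at most $L_2\eta$. Its expected inner product with $\xi_i$ is therefore $O(L_2d^{1/2}\eta^2\alpha_k)$.

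Finally, the covariances of $\sum\zeta_i$ and $\zeta$ differ entrywise by $O(\Delta+N\eta^2\sum\alpha_k)$. Gaussian interpolation bounds the resulting change in $E\Phi$ by $L_2$ times this quantity. $\square$

Let $D=\lceil M\ell^2\rceil$ and $\mathcal G=\{\pi j/D:0\le j\le D\}$. For a trigonometric polynomial $u$ of degree less than $M$, the discrete Parseval identity gives

$$\sum_{\lambda\in\mathcal G}|u(\lambda)|^2\le2D\|u\|_2^2.\tag{4.1}$$

Call real variables $U,U'$ *$(\delta,\varepsilon)$-close* if $P(U\le x)\le P(U'\le x+\delta)+\varepsilon$ for all $x$, and likewise with $U,U'$ exchanged.

**Proposition 4.1.** *Let $J\subset\{1,\dots,T\}$ be an interval, let $w$ be bounded, and let $\mathcal G'\subset\mathcal G$ be nonrandom. Suppose the covariance of a centered Gaussian vector $\zeta$ differs entrywise by at most $\Delta$ from that of $wY_J$ on $\mathcal G'$. Then $\max_{\mathcal G'}|wY_J|$ and $\max_{\mathcal G'}|\zeta|$ are $(C/\ell,\ C\ell^3\Delta+CR^{-1/3})$-close.*

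**Proof.** Put $\beta=\ell\log(2D+2)$ and $F(z)=\beta^{-1}\log\sum_j(e^{\beta z_j}+e^{-\beta z_j})$. Take a smooth nonincreasing $\psi$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The function $\Phi(z)=\psi(\ell(F(z)-x))$ lies between the indicators of $\{\max|z_j|\le x\}$ and $\{\max|z_j|\le x+2/\ell\}$. It has $L_2\lesssim\ell^3$ and $L_3\lesssim\ell^5$.

Cut $J$ into alternating long blocks of $R$ indices and short blocks of six indices. Apply Lemma 4.1 to the long block sums, and separately to the short block sums. In both cases

$$N\le T,\qquad\eta\lesssim\ell R^2T^{-1/2},\qquad\sum\alpha_k\le\sum_{k\ge1}\alpha(kM)\lesssim\ell/M^2 .$$

The first two error terms in the lemma are thus $O(\ell^{10}R^6T^{-1/2}+\ell^8R^4/M)=O(1/R)$.

By (3.6), the sum over the short blocks has variances $O(1/R)$. Comparison with the Gaussian vector of the same covariance shows that its maximum exceeds $3/\ell$ with probability $O(1/R)$. Again by (3.6), deleting the short blocks changes covariances by $O(R^{-1/2})$. Comparing the long blocks with $\zeta$ finishes the proof. $\square$

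Take $\Delta=0$ and use (3.6) with the Gaussian tail bound. For all fixed $\varepsilon,A>0$, uniformly over intervals $J$,

$$\max_{\lambda\in\mathcal G}P(|Y_J(\lambda)|>\varepsilon\ell^{1/2})=O(\ell^{-A}).\tag{4.2}$$

Likewise, there is a constant $C_1$ such that, for every fixed $K$ and intervals with $|J|\le2T/K$,

$$P\big(\max_{\mathcal G}|Y_J|>C_1(\ell/K)^{1/2}\big)\to0.\tag{4.3}$$

The fourth cumulants need not be summable under Assumption A. The next lemma shows that they matter at few frequencies.

**Lemma 4.2.** *Uniformly for $\lambda,\mu\in[\ell^4/M,\ \pi-\ell^4/M]$,*

$$\operatorname{cov}(Z_n(\lambda),Z_n(\mu))=\nu f(\lambda)f(\mu)\,r(M(\lambda-\mu))+\kappa(\lambda,\mu)+O(\ell^{-4}),$$

*where $\sum_{\lambda\in\mathcal G}\sup_\mu\kappa(\lambda,\mu)^2\lesssim\ell^5$.*

**Proof.** Write $a_h=a(h/M)$. Let $\Gamma$ and $A_\lambda$ be the $n\times n$ matrices with entries $\gamma(s-t)$ and $a_{s-t}\cos((s-t)\lambda)$. The covariance equals

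$$\frac{2\operatorname{tr}(\Gamma A_\lambda\Gamma A_\mu)}{4\pi^2nM}+\kappa(\lambda,\mu),\qquad\kappa(\lambda,\mu)=\frac1{4\pi^2nM}\sum_{h,h'}a_ha_{h'}\,c_{h,h'}\,e^{i(h\lambda+h'\mu)} .$$

Here $c_{h,h'}=\sum_{t,t'}\operatorname{cum}(X_t,X_{t+h},X_{t'},X_{t'+h'})$, with all four indices in $[1,n]$.

Order four indices and split them at their largest gap $k$. Their cumulant is the covariance of the two products, minus products of autocovariances in each of which a factor crosses the gap. By (3.1) and (3.2), it is $O(q(k))$. Since $k\ge\max(|h|,|h'|,|t-t'|)/3$,

$$|c_{h,h'}|\lesssim\frac{n\ell}{1+\max(|h|,|h'|)}\qquad(|h|,|h'|<M).$$

By Parseval, the squared $L^2$ norm of $\kappa$ on the torus is $O(\ell^3/M^2)$. Now use $\sup_\mu\kappa(\lambda,\mu)^2\le2M\|\kappa(\lambda,\cdot)\|_2^2$ and (4.1) to get the bound on $\kappa$.

The $(s,t)$ entry of $\Gamma A_\lambda-2\pi f(\lambda)A_\lambda$ is

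$$\sum_k\gamma(k)\,[a_{s-k-t}I(1\le s-k\le n)-a_{s-t}]\cos((s-k-t)\lambda).$$

The matrix multiplying $\gamma(k)$ has Hilbert–Schmidt norm $O((n|k|)^{1/2})$. So the whole matrix has norm $O(n^{1/2})$, while $A_\lambda$ has norm $O((nM)^{1/2})$. The trace term is therefore

$$f(\lambda)f(\mu)[r_M(\lambda-\mu)+r_M(\lambda+\mu)]+O(M^{-1/2}+M/n),$$

where $r_M(\theta)=M^{-1}\sum_ha_h^2\cos(h\theta)$.

For $|\theta|\le\pi$, summation and integration by parts show that $r_M(\theta)$ and $r(M\theta)$ are $O(1/(M|\theta|))$. Comparison with a Riemann sum gives $r_M(\theta)-\nu r(M\theta)=O(M^{-1}+|\theta|)$. Together these bound the difference by $O(M^{-1/2})$. By periodicity, $r_M(\lambda+\mu)=O(\ell^{-4})$ in the stated range. $\square$

**Proof of Theorem 2.1.** *Step 1: the Gaussian process.* The process $G$ is smooth, has second spectral moment $\nu_2$, and has $r(t)=O(1/|t|)$. By Leadbetter et al. (1983, Section 11.1), if $L\to\infty$ and $L\nu_2^{1/2}e^{-u^2/2}/\pi\to\tau$, then $P(\sup_{[0,L]}|G|\le u)\to e^{-\tau}$. Taking $L=\pi M$ shows that (ii) follows from (i) with $w=\nu^{-1/2}/f$.

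It also shows that $\|G_M\|/\ell^{1/2}$ lies between two positive constants with probability tending to one. Gaussian concentration on unit intervals gives $\sup_{[0,\pi M]}|G'|=O_p(\ell^{1/2})$. Hence $\|G_M\|=\max_{\mathcal G}|G_M|+O_p(\ell^{-3/2})$.

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that the maximum of $d$ centered jointly Gaussian variables, with variances bounded below, falls in any interval of length $\delta$ with probability $O(\delta(\log2d)^{1/2})$. Consequently,

$$\sup_x[H_M(x+\delta_n)-H_M(x-\delta_n)]\to0\quad\text{whenever }\delta_n\ell^{1/2}\to0.\tag{4.4}$$

*Step 2: the ordinary frequencies.* Write $Z_n=Y+V$, with sums over all $j$. Let $\mathcal E$ be the nonrandom set of $\lambda\in\mathcal G$ for which at least one of the following holds:

- $\operatorname{var}V(\lambda)>\ell^{-8}$;
- $\sup_\mu|\kappa(\lambda,\mu)|>\ell^{-4}$;
- $\lambda$ is within $\ell^4/M$ of $0$ or $\pi$.

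By (3.7), (4.1) and Lemma 4.2, $|\mathcal E|\lesssim\ell^{13}$. On $\mathcal G\setminus\mathcal E$, Lemma 4.2 and (3.6) show that the covariances of $wY$ and $G_M$ differ by $O(\ell^{-4})$. Moreover $\max_{\mathcal E}|G_M|=o_p(\ell^{1/2})$. Proposition 4.1 and Step 1 now give

$$\max_{\mathcal G\setminus\mathcal E}|wY|\ \text{ and }\ \|G_M\|\ \text{ are }(C/\ell,\,o(1))\text{-close}.\tag{4.5}$$

*Step 3: the exceptional frequencies.* Let $\mathcal S=\mathcal E\cup\{\lambda\in\mathcal G:|V(\lambda)|>1/\ell\}$. We claim that

$$\max_{\mathcal S}|Y|=o_p(\ell^{1/2}).\tag{4.6}$$

On $\mathcal E$ this follows from (4.2). The rest of $\mathcal S$ is random and may depend on $Y$, so we split the sample.

Fix $K$ and cut $\{1,\dots,T\}$ into intervals $J_1,\dots,J_K$ of nearly equal length. Put $\mathcal S_k=\{\lambda\in\mathcal G:|V_{J_k}(\lambda)|>1/(K\ell)\}$. Then $\mathcal S\setminus\mathcal E\subset\bigcup_k\mathcal S_k$, and $E|\mathcal S_k|\lesssim K^2\ell^7$ by (3.7) and (4.1).

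If $|k-k'|\ge2$, then $V_{J_k}$ and $Y_{J_{k'}}$ depend on stretches at least $\lfloor n/(2K)\rfloor$ apart. Applying the definition of $\alpha$ at each frequency,

$$P\Big(\max_{\mathcal S_k}|Y_{J_{k'}}|>\frac{\ell^{1/2}}{K^2}\Big)\le E|\mathcal S_k|\,\max_{\lambda\in\mathcal G}P\Big(|Y_{J_{k'}}(\lambda)|>\frac{\ell^{1/2}}{K^2}\Big)+(D+1)\,\alpha\Big(\Big\lfloor\frac n{2K}\Big\rfloor\Big).$$

This tends to zero by (4.2) and (3.2). For the at most three remaining values of $k'$, use (4.3). With probability tending to one, for all $k$,

$$\max_{\mathcal S_k}|Y|\le(3C_1K^{-1/2}+K^{-1})\,\ell^{1/2}.$$

As $K$ is arbitrary, (4.6) follows.

*Step 4: conclusion.* By (4.6) and (3.7), both $Y$ and $Z_n$ are uniformly $o_p(\ell^{1/2})$ on $\mathcal S$. On the rest of $\mathcal G$ they differ by at most $1/\ell$. The maximum in (4.5) is of exact order $\ell^{1/2}$. So, with probability tending to one,

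$$\Big|\max_{\mathcal G}|wZ_n|-\max_{\mathcal G\setminus\mathcal E}|wY|\Big|\le\|w\|/\ell .$$

Bernstein's inequality for trigonometric polynomials gives $\|Z_n'\|\le M\|Z_n\|$. It follows that $\|Z_n\|\le2\max_{\mathcal G}|Z_n|=O_p(\ell^{1/2})$, and then that $\|wZ_n\|=\max_{\mathcal G}|wZ_n|+O_p(\ell^{-3/2})$. Combining this with (4.5) and (4.4) proves (i). $\square$

## 5. Subsampling the spectral density

Let $\hat f_{b,t}$ be the estimate computed from $X_t,\dots,X_{t+b-1}$, with the same number of lags $M$ as $\hat f_n$. Since $H_M$ does not involve the sample size, this choice removes the need for a limit law or centering constants.

Let $w$ be positive and Hölder continuous. Let $\hat w$ be an estimate with $\|\hat w/w-1\|=o_p(1/\log M)$. Denote by $\hat J_{n,b}$ the empirical distribution function of

$$(b/M)^{1/2}\|\hat w(\hat f_{b,t}-\hat f_n)\|,\qquad1\le t\le n-b+1,$$

and by $\hat c$ its $1-p$ quantile, where $0<p<1$. Let $J_n$ be the distribution function of $\|\hat wZ_n\|$.

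**Theorem 5.1.** *Let Assumptions A and B hold. Suppose $M(\log M)^A/b\to0$ for every $A$, and $b(\log M)^2/n\to0$. Then $\sup_x|\hat J_{n,b}(x)-J_n(x)|\to0$ in probability, and the band*

$$\hat f_n(\lambda)\pm\hat c\,(M/n)^{1/2}/|\hat w(\lambda)|,\qquad0\le\lambda\le\pi,$$

*contains $E\hat f_n$ with probability tending to $1-p$. The same is true of $f$ if*

$$\|E\hat f_n-f\|=o\big(\{M/(n\log M)\}^{1/2}\big).\tag{5.1}$$

*Condition (5.1) holds whenever $n(\log M)^5/M^3\to0$. Both $\hat w=1$ and $\hat w=1/\hat f_n$ are permitted.*

**Proof.** We follow the two steps of Politis, Romano and Wolf (1999, Section 3), with $H_M$ in place of a limit law. Let $L_{n,b}$ be the empirical distribution function of

$$U_t=(b/M)^{1/2}\|w(\hat f_{b,t}-E\hat f_{b,t})\| .$$

The proof of Theorem 2.1 applies to any sequence of sample sizes and bandwidths satisfying Assumption B, hence to $(b,M)$. Uniformly in $x$, we thus have $EL_{n,b}(x)-H_M(x)\to0$. By mixing, $\operatorname{var}L_{n,b}(x)\lesssim b/n$. The jumps of $H_M$ tend to zero by (4.4). Monotonicity between finitely many quantiles then gives $\sup_x|L_{n,b}(x)-H_M(x)|\to0$ in probability.

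By (3.2), $\|E\hat f_{b,t}-E\hat f_n\|\lesssim\ell^2/b$. Hence

$$(b/M)^{1/2}\|\hat f_n-E\hat f_{b,t}\|=O_p((b\ell/n)^{1/2})+O(\ell^2(bM)^{-1/2})=o_p(\ell^{-1/2}).$$

The computable statistics therefore differ from the $U_t$ by $o_p(1/\ell)U_t+o_p(\ell^{-1/2})$, uniformly in $t$. All but a vanishing fraction of the $U_t$ are at most $C\ell^{1/2}$. So (4.4) shows that $\hat J_{n,b}-H_M\to0$ uniformly, in probability. In the same way, $J_n-H_M\to0$ uniformly.

For each small $\varepsilon>0$, the quantile $\hat c$ lies between the $1-p-\varepsilon$ and $1-p+\varepsilon$ quantiles of $H_M$ with probability tending to one. This proves the coverage of $E\hat f_n$. Under (5.1), (4.4) gives the coverage of $f$.

Finally, (3.2) gives

$$\|E\hat f_n-f\|\lesssim\sum_h\min(1,|h|/M)|\gamma(h)|\lesssim\ell^2/M .$$

This yields the sufficient condition for (5.1). It also gives $\|\hat f_n-f\|=o_p(1/\ell)$, so $\hat w=1/\hat f_n$ is permitted with $w=1/f$. $\square$

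**Remark 5.1.** Take $M=\lfloor n^\beta\rfloor$ with $1/3<\beta<1$, and $b=\lfloor(nM)^{1/2}\rfloor$. The band for $f$ is then asymptotically exact under Assumption A alone, with no separate smoothness hypothesis. If $\sum h^2|\gamma(h)|<\infty$ and $a(x)=1+O(x^2)$, any $1/5<\beta<1$ will do.

## 6. Necessity of the mixing condition

We now prescribe a mixing rate and a marginal tail, as in the optimality results of Doukhan et al. (1994). Let $\bar\alpha(k)\in[0,1]$ be nonincreasing. Let $\bar Q$ be an upper quantile function with $0<\int_0^1\bar Q^4<\infty$. Fix a window as in Assumption B.

Let $\mathcal C$ be the class of centered, strictly stationary, strongly mixing series with a continuous positive spectral density, with $\alpha(k)\le\bar\alpha(k)$ for $k\ge1$, and with $Q\le\bar Q$.

**Theorem 6.1.** *The Gumbel limit of Theorem 2.1(ii) holds for every series in $\mathcal C$ and every $M$ satisfying Assumption B if and only if*

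$$\int_0^{\bar\alpha(k)}\bar Q^4(u)\,du=o(k^{-2}\log k).\tag{6.1}$$

*If (6.1) fails, then $\limsup_nP(S_n^2>9\log M)>1/2$ for some series in $\mathcal C$ and some such $M$. If $\bar Q$ is also bounded, one may prescribe $M=\lfloor n^\beta\rfloor$ with any $0<\beta<1/3$.*

**Proof.** Sufficiency is Theorem 2.1. Suppose that the integral in (6.1) is at least $ck^{-2}\log k$ for infinitely many $k$, where $c>0$. We choose a rapidly increasing sequence $k_1<k_2<\cdots$ among these $k$.

Fix $u_0\in(0,1)$ with $\bar Q(u_0)>0$, and take $0<\sigma\le\bar Q(u_0)$. Define $u_j\le\bar\alpha(k_j)$ by

$$\int_0^{u_j}\bar Q^4=ck_j^{-2}\log k_j .$$

Let $I_j=(u_j',u_j)$ carry half of this integral. We require $u_1\le u_0/4$, $u_{j+1}<u_j'$ and $k_{j+1}\ge2k_j$.

*The series.* An episode of type $j$ has a start $s\in\mathbb Z$, a mark $u\in I_j$ and a fair random sign. It covers the times $s,\dots,s+k_j-1$. Let the episodes form a Poisson process with intensity $du/k_j$ at each start.

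If $t$ is covered, take the covering episode with the smallest mark $u$, and let $X_t$ be $\bar Q(u)$ times its sign. We say that this episode governs $t$. Otherwise let $X_t$ be independent noise, equal to $\pm\sigma$ with probability $u_0/4$ each and zero otherwise.

The marks of the episodes covering a given time have unit intensity on $\bigcup I_j$. So $P(|X_0|>\bar Q(u))\le u$ for $u\le u_0$, and $P(X_0\ne0)\le u_0$. Thus $Q\le\bar Q$.

The past up to time $0$ and the future from time $k$ are conditionally independent given the episodes that cover both times. Hence $\alpha(k)$ is at most the probability that such an episode exists, and

$$\alpha(k)\le\sum_{k_j>k}|I_j|\le\bar\alpha(k).$$

The middle expression tends to zero.

Observations at distinct times contribute to the covariance only when the same episode governs both. So the autocovariances are nonnegative, and

$$\sum_h\gamma(h)\le\tau:=\sigma^2+\sum_jk_j\int_{I_j}\bar Q^2 .$$

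Since $\bar Q\ge\bar Q(u_0)$ on each $I_j$, we can make $\tau$ as small as we wish by taking $\sigma$ small and $k_1$ large. The uncovered times contribute an uncorrelated white noise of positive variance. So $f$ is continuous, $0<f\le\tau/2\pi$, and the series belongs to $\mathcal C$.

*A variance bound.* Choose an integer $C_0\ge1$ such that $a\ge1/2$ on $[-1/C_0,1/C_0]$. Put $L=k_j$ and $M=C_0L$, and let $n\ge2M$. Let $X^{(j)}$ be the series built from types at most $j$ only, and put

$$F=\sum_{s,t=1}^na((s-t)/M)X_s^{(j)}X_t^{(j)} .$$

We use the first chaos bound $\operatorname{var}F\ge\int(E\,D_zF)^2\,\mu(dz)$, where $\mu$ is the Poisson intensity and $D_zF$ is the change in $F$ on adding the point $z$. It follows from the Fock space representation in Last and Penrose (2017, Chapter 18), after averaging over the noise.

Add an episode of type $j$ and mark $u$ inside $[1,n]$. With probability at least $e^{-2u_j}\ge1/2$, no other episode of type $j$ meets it, and it governs all its times. So the terms of $F$ with both indices governed by it have total mean at least $\bar Q(u)^2L^2/4$. Terms with exactly one such index have mean zero. The terms that were replaced had total mean at most $2L\tau\sup|a|$.

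For large $j$, the expected change is therefore at least $\bar Q(u)^2L^2/8$, and

$$\operatorname{var}F\ge\frac{n-L+1}L\cdot\frac{L^4}{64}\int_{I_j}\bar Q^4\ge c_1nM\log M.\tag{6.2}$$

Here $c_1>0$ depends only on $c$ and the window. Fix $\sigma$ and $k_1$ so that $c_1/(\nu\tau^2)\ge100$.

*The sample sizes.* Group the terms of $F$ by blocks of $M$ values of $s$. This gives $N=\lceil n/M\rceil$ summands, bounded by $B=O(M^2\bar Q(u_j')^2)$, with a dependency graph of bounded degree. By Janson (1988, Theorem 2), such sums are asymptotically normal if $N^{1/m}B/(\operatorname{var}F)^{1/2}\to0$ for some fixed integer $m$.

By (6.2), this holds along any $n=n_j$ satisfying

$$M^3\bar Q(u_j')^4=O(n^{1-\delta})$$

for a fixed $\delta>0$. In general, choose $n_j$ large enough and use the bandwidth $C_0k_j$ for $n_j\le n<n_{j+1}$. This satisfies Assumption B. If $\bar Q$ is bounded and $\beta<1/3$, choose instead $n_j$ with $\lfloor n_j^\beta\rfloor=C_0k_j$.

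Whatever the later choices, $E(X_0-X_0^{(j)})^2\le4\int_0^{u_{j+1}}\bar Q^2$. So, after choosing $n_j$, we can take $k_{j+1}$ so large that replacing $X^{(j)}$ by $X$ changes $F$ by at most one in $L^1$. Along the $n_j$,

$$\frac{Z_n(0)}{\nu^{1/2}f(0)}=\frac{F-EF}{2\pi f(0)(\nu nM)^{1/2}}+o_p(1).$$

The main term has variance at least $100\log M$ and is asymptotically normal after standardization. Hence

$$\liminf_jP(S_{n_j}^2>9\log M)\ge P(|N(0,1)|>0.3)>1/2 .$$

The Gumbel limit would force $S_n^2/\log M\to2$ in probability, so it fails. $\square$

**Remark 6.1.** Run the same construction with $\bar Q=1$ and with $(\log k_j)^{1/2}$ in place of $\log k_j$. The resulting series satisfies Assumption A, so Theorem 2.1 holds for it. Yet the analogue of (6.2) and the same normal approximation show that $|Z_{n_j}(0)|\to\infty$ in probability. The maximal deviation can thus follow its classical law when the estimate at a fixed frequency does not.

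**Remark 6.2.** Theorem 6.1 concerns the Gumbel limit over the class $\mathcal C$. It does not assert that (2.1) is necessary for an individual series, for each particular bandwidth, or for the validity of subsampling.
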